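# The Price of an Unknown Preconditioner in Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned stochastic approximation solves a noisy equation in an $m\times n$ matrix variable when the preconditioned mean update aims at the solution. We determine how many samples are needed when it is known only that *some* member of a family of preconditioners has this property. The regression function may be discontinuous and need not be a gradient, and its second moment may grow quadratically. For preconditioners of norm at most one, the classical sample bound is multiplied, up to logarithmic factors, by $m$ for left preconditioners, by $m+n$ for two-sided preconditioners, and by $\log N$ for a list of $N$ continuous, uniformly positive, position-dependent preconditioners. In the worst case no randomized algorithm improves these factors by more than logarithms, once the condition number is at least logarithmic in them. For left preconditioners we also allow an unknown metric, with logarithmic dependence on conditioning. Finally, for each fixed equation with linearly growing mean and regular noise, the price vanishes asymptotically: one method attains the best asymptotic risk bound among all constant preconditioners that aim.

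## 1 Introduction

We wish to solve $M(X)=0$ for $X\in\mathbf R^{m\times n}$, where $M(X)=\mathbf E_\xi[G(X,\xi)]$. A *query* at $X$ returns $G(X,\xi)$ for a fresh sample $\xi$. The preconditioned Robbins–Monro method [1] is
$$X_{t+1}=X_t-\alpha_t\,\mathcal P\,G(X_t,\xi_t), \tag{1}$$
where $\mathcal P$ is a linear operator on matrices. Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm.

Jiang and Xiao [2] derive Adam, Muon, ASGO and Shampoo by asking which preconditioner moves the iterate closest to the solution $X_*$. For left multiplication, their answer is $(X_t-X_*)M_t^TW_t^{-1}$, where $M_t$ and $W_t$ are the first and second moments of $G$. This contains $X_*$, so they replace it by computable approximations. They then prove convergence assuming that the chosen approximation satisfies an *aiming condition*.

This leaves open what to do when the chosen preconditioner does not aim, although another one of the same shape does. Can the right one be matched without knowing $X_*$, and at what cost? There is no loss function with which to compare candidates, and there may be no Jacobian to estimate.

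### 1.1 Aiming with an unknown preconditioner

Let $\mathcal K$ be a known family of operator-valued functions $\mathcal P(X)$ with $\|\mathcal P(X)\|_{\rm op}\le1$.

**Assumption 1.** There exist $\mathcal P\in\mathcal K$, a point $X_*$, and constants $\mu>0$ and $L,\sigma\ge0$ such that, for all $X$,
$$\langle \mathcal P(X)M(X),X-X_*\rangle\ge\mu\|X-X_*\|^2,\qquad \mathbf E\|G(X,\xi)\|^2\le L^2\|X-X_*\|^2+\sigma^2 .$$

The goal is to find $X_*$. Letting $\|X\|\to\infty$ shows that $\kappa:=L/\mu\ge1$. Define
$$Q(\epsilon)=\kappa^2+\frac{\sigma^2}{\mu^2\epsilon^2}.$$
If $\mathcal P$ is known, the standard analysis of (1) gives accuracy $\epsilon$ with $O(Q(\epsilon))$ queries, up to a logarithm of the initial distance. We consider the following families, each with an associated number $\Lambda$.

- **Left**, $\Lambda=m$: the maps $G\mapsto PG$ with $\|P\|_{\rm op}\le1$. These are the *fused* preconditioners of [2]. Symmetry is not required. The **right** family is analogous, with $\Lambda=n$.
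- **Two-sided**, $\Lambda=m+n$: the maps $G\mapsto\sum_iA_iGB_i$, with any finite number of terms, where $\sum_iA_i^TA_i\preceq I_m$ and $\sum_iB_i^TB_i\preceq I_n$. This includes normalized Shampoo-type products $AGB$ and their convex combinations. It also includes elementwise multiplication by any matrix with entries $\langle a_i,b_j\rangle$, where $\|a_i\|,\|b_j\|\le1$.
- **List**, $\Lambda=\log N$: any $N\ge2$ known continuous functions $\mathcal P_j(X)$ that satisfy $\langle\mathcal P_j(X)U,U\rangle\ge a\|U\|^2$ for some $a>0$ and all $X,U$.

### 1.2 Main results

- **Upper bounds** (Theorem 2.1). Up to logarithms, $\Lambda Q(\epsilon)$ queries suffice. In particular, the two-sided price is $m+n$, although the equation has $mn$ unknowns.
- **Unknown metric** (Theorem 3.1). For left preconditioners, the price remains $m$, up to logarithms, when aiming holds in an unknown norm $\|S\,\cdot\|$ and noise is measured after preconditioning. This treats curvature and noise together, a direction proposed in [2, Section 7].
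- **Lower bounds** (Theorem 4.1). If $\kappa\gtrsim\log\Lambda$, every randomized algorithm needs order $\Lambda Q(\epsilon)/\log^7\Lambda$ queries, at every accuracy and noise level. For lists, this concerns a worst-case list in sufficiently high dimension.
- **Asymptotic efficiency** (Theorem 5.1). For a fixed equation with linearly growing mean and regular noise, the price is $1+o(1)$, even against all constant linear preconditioners.

### 1.3 Outline

Sections 2–5 prove these four results in order. Section 6 discusses related work and limitations. Appendix A constructs the matrices used in the lower bounds.

## 2 Learning a preconditioner from a family

**Theorem 2.1 (Upper bounds).** *Suppose Assumption 1 holds for one of the families above. Given $\mu,L,\sigma$, a bound $R\ge\|X_*\|$, an accuracy $\epsilon\in(0,R)$ and $\delta\in(0,1/2]$, put $K=\lceil\log_2(R/\epsilon)\rceil$. There is an algorithm that, with probability at least $1-\delta$, returns a point within distance $\epsilon$ of $X_*$, using*
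$$O\!\left(\Lambda\Big[\kappa^2K\log\frac K\delta+\frac{\sigma^2}{\mu^2\epsilon^2}\log\frac1\delta\Big]\right)$$
*queries. The implied constant is absolute.*

The aiming condition says that $M$ correlates positively with the vector field $\mathcal P^T(X-X_*)$. We run an online learner over such fields and query at a zero of its current field. The learner then earns no correlation, whatever the answer. Its regret bound shows that the true field earns little, so most queries must be close to $X_*$. Choosing a zero in this way is the idea behind defensive forecasting [3] and the fixed-point reduction for swap regret [4].

### 2.1 A query rule

Fix a center $C$, a radius $r$ and a horizon $T$. We use coordinates $X=C+rY$ and write $\mathcal P(Y)$ for $\mathcal P(C+rY)$. For queries $Y_t$ and answers $G_t$, set
$$\omega_t=1+\|Y_t\|^2,\qquad g_t=\|G_t\|/\sqrt{\omega_t}.$$

**Lemma 2.2.** *For each family and each $\eta>0$, there is a rule choosing $Y_t$ from the earlier answers such that, for every sequence of answers, every $\mathcal P\in\mathcal K$ and every $\|U\|\le1$,*
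$$\sum_{t<T}\frac{\langle\mathcal P(Y_t)G_t,\,Y_t-U\rangle}{\omega_t}\le\frac{4\Lambda}{\eta}+4\eta\sum_{t<T}g_t^2. \tag{2}$$

We use the standard bound for follow-the-regularized-leader (FTRL) [5]. Let $\psi$ be continuous and 1-strongly convex with respect to a seminorm $|\cdot|$ on a compact convex set, with $\max\psi-\min\psi\le\Lambda_\psi$. Let $\ell_t$ be linear gains with $|\ell_t(z)|\le\gamma_t|z|$. If $z_t$ maximizes $\eta\sum_{s<t}\ell_s-\psi$, then every $z$ in the set satisfies
$$\sum_t\big(\ell_t(z)-\ell_t(z_t)\big)\le\Lambda_\psi/\eta+\eta\sum_t\gamma_t^2. \tag{3}$$
Indeed, induction gives $\sum_t(\ell_t(z)-\ell_t(z_{t+1}))\le\Lambda_\psi/\eta$, and strong convexity gives $|z_{t+1}-z_t|\le\eta\gamma_t$.

The next lemma supplies the regularizers.

**Lemma 2.3.** *The left, right and two-sided families are each the image of a compact convex set under a linear map $z\mapsto\mathcal P_z$. That set carries a function $\psi$ that is 1-strongly convex with respect to $|z|=\|\mathcal P_z\|_{\rm op}$ and has $\Lambda_\psi\le\frac52\Lambda$.*

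*Proof.* For the one-sided families, take $\psi(P)=\frac12\|P\|^2$.

For the two-sided family, regard $v_i=(A_i,B_i)$ as a vector of length $m^2+n^2$, and put $\Xi=\sum_iv_iv_i^T$. The matrices $\sum A_i^TA_i$ and $\sum B_i^TB_i$, and the operator $\mathcal P_\Xi:G\mapsto\sum A_iGB_i$, are linear functions of $\Xi$. Hence the admissible $\Xi$ form a compact convex set, on which $\operatorname{Tr}\Xi\le m+n$. Take
$$\psi(\Xi)=-\tfrac52\log\det(I+\Xi).$$
Its range is at most $\frac52(m+n)$, because $0\le\log\det(I+\Xi)\le\operatorname{Tr}\Xi$.

To prove strong convexity, fix $G,Y$ of unit norm and define the symmetric operator
$$F(A,B)=\tfrac12\,(YB^TG^T,\;G^TA^TY).$$
Then $\operatorname{Tr}(F\Xi)=\langle\mathcal P_\Xi G,Y\rangle$. Summing over the standard basis gives $\operatorname{Tr}F^2=\frac12$. The constraints imply $\sum_i\|A_iG\|^2\le1$ and $\sum_i\|YB_i^T\|^2\le1$. Therefore
$$\operatorname{Tr}(F\Xi F)=\sum_i\|Fv_i\|^2\le\tfrac12 .$$
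Also $v_i^TFv_j=\frac12\big(\langle A_iG,YB_j^T\rangle+\langle A_jG,YB_i^T\rangle\big)$, so
$$\operatorname{Tr}(F\Xi F\Xi)=\sum_{i,j}(v_i^TFv_j)^2\le\sum_{i,j}\langle A_iG,YB_j^T\rangle^2\le1 .$$
With $J=I+\Xi$, these bounds give $\operatorname{Tr}(FJFJ)\le\frac52$. For a symmetric direction $\Delta$, the Cauchy–Schwarz inequality now yields
$$\langle\mathcal P_\Delta G,Y\rangle^2=\operatorname{Tr}(F\Delta)^2\le\tfrac52\,\|J^{-1/2}\Delta J^{-1/2}\|^2=\nabla^2\psi(\Xi)[\Delta,\Delta].$$
Taking the supremum over $G,Y$ proves the claim. ∎

The regularizer $-\log\det(I+\Xi)$ comes from Christiano's work on online local learning [6]. See also [7].

*Proof of Lemma 2.2.* First consider the three constant families. Write
$$\langle\mathcal PG,Y-U\rangle=\langle\mathcal PG,Y\rangle-\langle G,Z\rangle,\qquad Z=\mathcal P^TU,\quad\|Z\|\le1 .$$
Run two FTRL learners. The first chooses $\mathcal P_t$ using Lemma 2.3 and receives gains $\langle\mathcal PG_t,Y_t\rangle/\omega_t$. The second chooses $Z_t$ in the unit ball, with regularizer $\frac12\|Z\|^2$, and receives gains $-\langle G_t,Z\rangle/\omega_t$. Both satisfy (3) with $\gamma_t=g_t$.

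If $\mathcal P_t$ is invertible, choose $Y_t$ by solving $\mathcal P_t^TY_t=Z_t$. The combined gain of the learners is then zero. Otherwise choose $Y_t\in\ker\mathcal P_t^T$ with $\|Y_t\|^2=T$. The combined gain is then at most
$$g_t/\sqrt T\le\frac1{2\eta T}+\frac\eta2g_t^2 .$$
Thus the left side of (2) is at most $(\frac52\Lambda+1)/\eta+\frac52\eta\sum_tg_t^2$.

For a list, give each candidate $j$ its own FTRL iterate $U_t^j$ in the unit ball, with gains $-\langle\mathcal P_j(Y_t)G_t,U\rangle/\omega_t$. Let $\pi_t$ be the FTRL iterate on the simplex, with the entropy regularizer and coordinate gains
$$\rho_{t,j}=\langle\mathcal P_j(Y_t)G_t,\,Y_t-U_t^j\rangle/\omega_t,\qquad|\rho_{t,j}|\le\sqrt2\,g_t .$$
The continuous field
$$v_t(Y)=\sum_j\pi_{t,j}\,\mathcal P_j(Y)^T(Y-U_t^j)$$
satisfies $\langle v_t(Y),Y\rangle\ge a\|Y\|^2-\|Y\|>0$ on the sphere of radius $2/a$. By Brouwer's theorem it has a zero. Take $Y_t$ to be a measurably selected zero. Then $\sum_j\pi_{t,j}\rho_{t,j}=0$.

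Apply (3) to $\pi_t$, in the $\ell_1$ norm, and to $U_t^j$. The left side of (2), with $\mathcal P=\mathcal P_j$, is at most $(\log N+\frac12)/\eta+3\eta\sum_tg_t^2$. ∎

### 2.2 From regret to convergence

*Proof of Theorem 2.1.* Suppose $\|C-X_*\|\le r$, and put $Y_*=(X_*-C)/r$. Let $d_t=\|Y_t-Y_*\|^2/\omega_t$, so that $d_t\le2$.

Apply (2) with the true $\mathcal P$ and $U=Y_*$. By Assumption 1, term $t$ on the left has conditional mean at least $\mu rd_t$. The conditional mean of $g_t^2$ is at most $L^2r^2d_t+\sigma^2\le2\mu^2r^2Q(r)$. Choosing $\eta=(\mu r)^{-1}\sqrt{\Lambda/(2TQ(r))}$ gives
$$\frac1T\sum_{t<T}\mathbf E d_t\le8\sqrt{2\Lambda Q(r)/T}.$$

Let $\Pi$ be projection onto the unit ball. We have $\|\Pi Y_t-Y_*\|^2\le20d_t$. If $\|Y_t\|\le2$, this follows from $\omega_t\le5$. Otherwise $d_t\ge1/5$ and the left side is at most 4.

Take $T=\lceil c_0\Lambda Q(r)\rceil$ with a large absolute constant $c_0$. By the inequalities of Jensen and Markov, the point $C+\frac rT\sum_t\Pi Y_t$ is within $r/6$ of $X_*$ with probability at least $3/4$.

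Repeat this independently $J$ times. Except with probability $e^{-J/8}$, more than half of the outputs are within $r/6$ of $X_*$. As in [8], select the output that is the center of the smallest ball containing more than half of the outputs. This ball has radius at most $r/3$ and contains an accurate output, so its center is within $r/2$ of $X_*$.

Start from $C=0$ and $r=R$, and perform $K$ such halvings. The $i$th stage from the end has $r\ge2^{i-1}\epsilon$. Use $J=\lceil8\log(2i^2/\delta)\rceil$ in that stage. The failure probabilities sum to less than $\delta$, and summing $JT$ gives the stated bound. ∎

## 3 Fused preconditioning in an unknown metric

Assumption 1 fixes the metric and measures the noise before preconditioning. For left preconditioners, both restrictions can be removed.

**Assumption 2.** There exist $X_*$ and $P,S\in\mathbf R^{m\times m}$, with $S$ invertible, such that, for all $X$,
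$$\langle PM(X),S(X-X_*)\rangle\ge\mu\|S(X-X_*)\|^2,\qquad\mathbf E\|PG(X,\xi)\|^2\le L^2\|S(X-X_*)\|^2+\sigma^2 .$$

Again $\kappa\ge1$, and $Q(\epsilon)$ is the cost of (1) with the ideal gain $S^{-1}P$. For example, the assumption holds with $P=S^{-T}$ for a gradient problem that is $\mu$-strongly convex and $L$-smooth in the norm $\|S\,\cdot\|$, with noise variance at most $\sigma^2$ in the dual norm. Multiplying the equation on the left by any invertible matrix preserves $\mu,L,\sigma$.

Our method fits an affine model by weighted least squares and queries its root. Write $\tilde X=\begin{bmatrix}X\\ I_n\end{bmatrix}$ and $\Theta_t=[A_t,B_t]\in\mathbf R^{m\times(m+n)}$. Start from $\Theta_0=[I_m,0]$ and $V_0=I_{m+n}$. With $G_t=G(X_t,\xi_t)$, iterate
$$\begin{aligned}
X_t&=-A_t^{-1}B_t, & h_t&=\|\tilde X_t^TV_t^{-1}\tilde X_t\|_{\rm op},\\
w_t&=\theta_t\min\{\bar w,\;1/(2\kappa^2h_t)\}, & V_{t+1}&=V_t+w_t\tilde X_t\tilde X_t^T,\\
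\Theta_{t+1}&=\Theta_t+w_tG_t\tilde X_t^TV_{t+1}^{-1}.
\end{aligned}\tag{4}$$
The $\theta_t$ are independent and uniform on $[1/2,1]$. Given the past and $G_t$, the determinant of $A_{t+1}$ is a rational function of $w_t$ that equals $\det A_t$ at zero. Hence every $A_t$ is almost surely invertible.

**Theorem 3.1 (Unknown preconditioner and metric).** *Suppose Assumption 2 holds and $\epsilon\in(0,1]$. Let $\Gamma\ge2$ be an upper bound on each of*
$$\|S-P/\mu\|^2+\|SX_*\|^2,\qquad\|S^{-1}\|_{\rm op}^2,\qquad\|X_*\|^2 .$$
*Run (4) with $\bar w=\Gamma/\epsilon^2$ for $T=\lceil c_1mQ\log(m\Gamma Q/\epsilon)\rceil$ steps, where $Q=Q(\epsilon)$ and $c_1$ is a large absolute constant. Then $\hat X=\sum_{t<T}w_tX_t/\sum_{t<T}w_t$ satisfies $\|S(\hat X-X_*)\|\le\epsilon$ with probability at least $9/10$.*

The proof uses a bound on the total leverage that does not involve $n$.

**Lemma 3.2.** *The iterates (4) satisfy*
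$$\sum_{t<T}w_th_t\le2\log\Big(1+\sum_{t<T}w_t\Big)+2m\log\Big(1+\sum_{t<T}w_t\|X_t\|^2\Big).$$

*Proof.* Define
$$\tau_t=1+\sum_{s<t}w_s,\qquad\bar X_t=\frac1{\tau_t}\sum_{s<t}w_sX_s,\qquad D_t=I+\sum_{s<t}w_sX_sX_s^T-\tau_t\bar X_t\bar X_t^T .$$
The matrix $D_t$ is the Schur complement of the block $\tau_tI_n$ in $V_t$. Block inversion and direct expansion give
$$h_t=\frac1{\tau_t}+\|D_t^{-1/2}(X_t-\bar X_t)\|_{\rm op}^2,\qquad D_{t+1}=D_t+\frac{w_t\tau_t}{\tau_{t+1}}(X_t-\bar X_t)(X_t-\bar X_t)^T .$$
It follows that $\tau_{t+1}\det D_{t+1}\ge(1+w_th_t)\,\tau_t\det D_t$. Since $w_th_t\le\frac12$, we have $w_th_t\le2\log(1+w_th_t)$. Sum over $t$ and use $D_T\preceq(1+\sum_tw_t\|X_t\|^2)I$. ∎

These block formulas also implement each step in $O(m^2n+m^3)$ operations and $O(mn+m^2)$ memory, the same orders as ASGO.

*Proof of Theorem 3.1.* Let $\Delta_t=X_t-X_*$, and define
$$F_t=S[I,-X_*]-P\Theta_t/\mu,\qquad\Phi_t=\operatorname{Tr}(F_tV_tF_t^T).$$
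Then $\Phi_0\le\Gamma$. Since $\Theta_t\tilde X_t=0$, we have $F_t\tilde X_t=S\Delta_t$. Expanding the square gives
$$\Phi_{t+1}=\Phi_t+w_t\|S\Delta_t\|^2-\frac{2w_t}\mu\langle PG_t,S\Delta_t\rangle+\frac{w_t^2}{\mu^2}\|PG_t\tilde X_t^TV_{t+1}^{-1/2}\|^2 .$$
The last squared norm is at most $h_t\|PG_t\|^2$. Condition on the past and on $\theta_t$. Assumption 2, together with $\kappa^2w_th_t\le\frac12$ and $\bar w\sigma^2/\mu^2\le\Gamma Q$, yields
$$\mathbf E_t\Phi_{t+1}+\tfrac12w_t\|S\Delta_t\|^2\le\Phi_t+\Gamma Q\,w_th_t .$$
Hence $\mathcal E=\sum_{t<T}w_t\|S\Delta_t\|^2$ satisfies
$$\mathbf E\mathcal E\le2\Gamma+2\Gamma Q\,\mathbf E\sum_{t<T}w_th_t . \tag{5}$$
In particular, $\mathbf E\mathcal E\le3\Gamma QT$. Because $\|X_t\|^2\le2\Gamma+2\Gamma\|S\Delta_t\|^2$, Lemma 3.2 gives
$$\sum_{t<T}w_th_t\le2(m+1)\log(1+2\Gamma T\bar w+2\Gamma\mathcal E). \tag{6}$$
Put $\ell=\log(T\Gamma Q/\epsilon)$. Applying Jensen's inequality to (6) and substituting in (5) gives $\mathbf E\mathcal E=O(\Gamma Qm\ell)$.

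With probability at least $9/10$, we have $\mathcal E\le10\,\mathbf E\mathcal E$. On this event, (6) is $O(m\ell)$. Each step at which the minimum in (4) is below $\bar w$ has $w_th_t\ge1/(4\kappa^2)$. There are therefore $O(\kappa^2m\ell)$ such steps, which is at most $T/2$ for large $c_1$. Thus $\sum_tw_t\ge T\bar w/4$, and convexity gives
$$\|S(\hat X-X_*)\|^2\le\frac{4\mathcal E}{T\bar w}=O\!\left(\frac{Qm\ell}{T}\right)\epsilon^2\le\epsilon^2 .\qquad∎$$

## 4 Lower bounds

One might hope to learn the preconditioner once, from distant queries where the signal is strong, and then run (1). The next theorem shows that this is impossible in the worst case. Algorithms may be randomized and may query anywhere.

**Theorem 4.1 (Lower bounds).** *There are absolute constants $c_2,c_3>0$ with the following property. Let $\Lambda\ge c_2$, $\kappa\ge c_2\log\Lambda$, $\sigma\ge0$ and $\mu,\epsilon>0$. Let $\mathcal K$ be the left, right or two-sided family. Suppose an algorithm using at most $T$ queries attains accuracy $\epsilon$ with probability at least $1/2$ on every instance of Assumption 1 with these constants and $\|X_*\|\le17\epsilon$. Then*
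$$T\ge c_3\,\frac{\Lambda}{\log^7\Lambda}\,Q(\epsilon).$$
*The same conclusion holds for a suitable list of $N$ constant preconditioners, with $\Lambda=\log N$, whenever $m\ge\log^4N$.*

We build instances whose answers at distant points carry no information. Near the origin, they imitate the linear system in the following lemma, which is proved in Appendix A.

**Lemma 4.2.** *Let $k\ge1$, $d=2k+2$ and $s=\sin\big(1/(2\log_2(24k))\big)$. There are $H,P\in\mathbf R^{d\times d}$, with $P$ orthogonal and $\|H\|_{\rm op}\le4$, such that:*

1. *$\langle Px,x\rangle\ge s\|x\|^2$ and $\langle PHx,x\rangle\ge s\|x\|^2$ for all $x$.*
2. *$He_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ for $j\le k$.*
3. *The vector $x_*=H^{-1}e_1$ has norm at most 1 and distance at least $1/8$ from $\operatorname{span}(e_1,\dots,e_k)$.*

*Proof of Theorem 4.1.* Transposition reduces the right family to the left family, and the two-sided family contains both. It suffices to treat the left family and lists.

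**The regression function.** Let $u_1,\dots,u_d$ be orthonormal vectors in $\mathbf R^m$. Transfer $H,P,x_*$ to their span by identifying $e_j$ with $u_j$. Extend $H$ and $P$ by the identity on the orthogonal complement. Let $\Pi_j$ project onto $\operatorname{span}(u_1,\dots,u_j)$, and set
$$\tau=s/320,\qquad\beta=\tau/\sqrt d,\qquad j(x)=\max\{l\le d:|\langle u_l,x\rangle|>\beta\|x\|\},$$
with $\max\emptyset=0$. Define
$$M_0(x)=\begin{cases}
x,&\|x\|>3/s,\\
H\Pi_{j(x)}x+(I-\Pi_{j(x)})x-u_1,&\|x\|\le3/s,\ j(x)\le k,\\
Hx-u_1,&\text{otherwise.}
\end{cases}$$
Write $e=x-x_*$. We first note that
$$j(x)\le k\quad\Longrightarrow\quad\|e\|\ge\max\{1/16,\ \|x\|/32\}. \tag{7}$$
If $\|x\|\le2$, projecting with $\Pi_d-\Pi_k$ gives $\|e\|\ge\frac18-2\tau\ge\frac1{16}$. If $\|x\|>2$, then $\|e\|\ge\|x\|/2$.

Next we claim that, for all $x$,
$$\langle PM_0(x),e\rangle\ge\tfrac s2\|e\|^2,\qquad\|M_0(x)\|\le5\|e\| . \tag{8}$$
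In the third case, $M_0(x)=He$. In the second case, (7) gives
$$\|M_0(x)-He\|=\|(H-I)(\Pi_d-\Pi_{j(x)})x\|\le5\tau\|x\|\le\tfrac s2\|e\| .$$
In the first case, $\|e\|\ge2/s$, so $\|M_0(x)-e\|\le1\le\frac s2\|e\|$. In each case, (8) follows from Lemma 4.2.

**The oracle.** Let $\lambda=17\epsilon$, and write the first column of $X$ as $\lambda x$. Put
$$p=\min\left\{\frac{100}{s^2\kappa^2},\ \frac{680^2\mu^2\epsilon^2}{s^4\sigma^2}\right\},$$
omitting the second term if $\sigma=0$. Below we choose $k\le\Lambda$, so $1/s=O(\log\Lambda)$ and our hypothesis gives $\kappa\ge10/s$. Thus $p\le1$.

Each query draws an independent Bernoulli variable $\zeta$ of mean $p$. The first column of the answer is $(2\mu\lambda/s)M_0(x)$, multiplied by $\zeta/p$ when $\|x\|\le3/s$. Every other column is $2\mu/s$ times the corresponding column of $X$.

Take $X_*=[\lambda x_*,0,\dots,0]$. The aiming condition holds with constant $\mu$, by (8) and Lemma 4.2. Each column of the mean has norm at most $10\mu/s\le L$ times that of the corresponding column of $X-X_*$. When $\|x\|\le3/s$, the mean of the first column also has norm at most $680\mu\epsilon/s^2$, and its second moment is its squared mean divided by $p$. Whichever term defines $p$, the second-moment bound in Assumption 1 follows.

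**Hiding the directions.** We choose the $u_l$ at random so that, whenever $0\le i\le k$, $i<l\le d$ and $x$ is a function of $u_1,\dots,u_i$,
$$\Pr\big(|\langle u_l,x\rangle|>\beta\|x\|\big)\le\frac1{8(k+1)d}. \tag{9}$$

For the left family, use a uniformly random orthonormal frame and $k=\lfloor cm/\log^3m\rfloor$, with a small absolute constant $c$. A coordinate of a uniform unit vector in dimension $q$ exceeds $\beta$ in magnitude with probability at most $2e^{-q\beta^2/2}$. Here $q=m-i\ge m/2$, so this probability is at most $2m^{-3}$, and (9) holds.

For lists, take $k=\lfloor\log N/(20\log\log N)\rfloor$. Sample the $u_l$ without replacement from the first $k^4$ coordinate vectors. There are at most $k^{4d}\le N$ resulting matrices $P$. They are uniformly positive, so they form a list, with repetitions if needed. At most $\beta^{-2}$ coordinates of $x$ exceed $\beta\|x\|$ in magnitude. The probability in (9) is therefore at most $2/(\beta^2k^4)=O(k^{-3}\log^2k)$, which suffices.

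**Progress of the algorithm.** Suppose $T\le k/(4p)$. With probability at least $3/4$, at most $k$ of the variables $\zeta$ equal one. Condition on such values and on the algorithm's own randomness.

Call a query *informative* if $\zeta=1$ and $\|x\|\le3/s$. All other answers are known functions of the query. List the informative queries, followed by the final output, through their rescaled first columns $x_0,x_1,\dots$. The last index is at most $k$.

Consider an auxiliary run that answers $x_i$ using the second case of $M_0$, with the maximum defining $j(x_i)$ restricted to $l\le i$. By Lemma 4.2(2), this answer uses only $x_i$ and $u_1,\dots,u_{i+1}$. Inductively, $x_i$ in the auxiliary run depends only on $u_1,\dots,u_i$.

By (9), with probability at least $7/8$ all these points satisfy $j(x_i)\le i$. On this event, the auxiliary and actual runs coincide. By (7), the output then has error at least $\lambda/16>\epsilon$.

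The success probability, averaged over the frame, is thus at most $1/4+1/8<1/2$. Hence $T>k/(4p)\ge c'ks^4Q(\epsilon)$ for an absolute $c'>0$. Substituting either choice of $k$ proves the theorem. ∎

The hard preconditioners above are orthogonal and nonsymmetric. In the setting of Section 3, the price persists for the symmetric positive definite shape used by ASGO.

**Corollary 4.3.** *Let $m$ be large and $\kappa\ge c_4\log^2m$, for a large absolute constant $c_4$. Under Assumption 2, attaining accuracy $\epsilon$ with probability $1/2$ requires $\Omega(mQ(\epsilon)/\log^{13}m)$ queries in the worst case. This holds even if $S=I$ and $P$ is symmetric positive definite with condition number $\exp(O(\log^5m))$.*

*Proof.* Let $J=\lceil c\log^4m\rceil$ with $c$ large, and put $\vartheta=J^{-1/2}$. Take the left-family instance above with $m_0=\lfloor m/J\rfloor$ rows and constants $(\mu',L',\sigma')=(2\mu/s,\,L/3,\,\sigma/3)$. We may assume $\vartheta\le s^2/60$. We work with $Jm_0$ rows. On any remaining rows, use $G=\mu X$ and the identity preconditioner.

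Let $Z$ be the $J\times J$ lower shift matrix and $w=J^{-1/2}\mathbf 1$. The matrix $F=sP-I$ satisfies $\|F\|_{\rm op}^2\le1-s^2$. Decompose $X=w\otimes X_1+X_\perp$ orthogonally, and define
$$G'(X)=w\otimes G(X_1)+\frac{2\mu'}sX_\perp,\qquad P'=I+Z\otimes F+\vartheta Z^T\otimes F^T .$$
Since $\|Zw-w\|=\|Z^Tw-w\|=\vartheta$, the matrix $P'$ is within $3\vartheta$, in operator norm, of
$$(sP)\oplus(I+Z_\perp\otimes F),$$
where $Z_\perp$ is the compression of $Z$ to $w^\perp$. This block matrix makes the mean of $G'$ aim with constant $s\mu'$. That mean has linear growth constant $10\mu'/s$. Therefore $P'$ makes it aim with constant at least $s\mu'-30\vartheta\mu'/s\ge\mu$. Since $\|P'\|_{\rm op}\le3$, the second-moment bound holds with $L,\sigma$.

Let $D=\operatorname{diag}(\vartheta^{-1},\dots,\vartheta^{-J})\otimes I$. Then
$$P'D=D^{1/2}\big(I+\sqrt\vartheta\,(Z\otimes F+Z^T\otimes F^T)\big)D^{1/2}$$
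is symmetric positive definite and has the stated condition number. The oracle $D^{-1}G'$ satisfies Assumption 2 with preconditioner $P'D$. Each of its queries can be simulated by one query to $G$. The original instance has $Q'=s^2Q/36$, so Theorem 4.1 gives the result. ∎

## 5 Asymptotic efficiency

The hard instances of Section 4 change with $\epsilon$. For a fixed equation the situation is different.

Identify matrices with vectors of length $mn$, and let $W(X)=\mathbf E[G(X,\xi)G(X,\xi)^T]$. Let $\mathcal A$ be the set of all $mn\times mn$ matrices $P$ satisfying
$$\langle PM(X),X-X_*\rangle\ge\|X-X_*\|^2\quad\text{for all }X .$$
For $P\in\mathcal A$ and steps $1/t$, the classical asymptotic bound on $t$ times the mean squared error of (1) is $\operatorname{Tr}(PW(X_*)P^T)$. The best such bound is
$$V_*=\inf_{P\in\mathcal A}\operatorname{Tr}\big(PW(X_*)P^T\big).$$

**Theorem 5.1 (No asymptotic price).** *Suppose that $\mathcal A\neq\emptyset$ and that, for all $X$,*
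$$\|M(X)\|\le L\|X-X_*\|,\qquad\mathbf E\|G(X,\xi)\|^2\le L^2\|X-X_*\|^2+\sigma^2 .$$
*Suppose also that $W$ is continuous and positive definite at $X_*$, and that the fourth moments of $G$ are bounded near $X_*$. There is one algorithm, which knows none of these constants, that produces $X_t$ from $t+O(\operatorname{polylog}t)$ queries and satisfies $X_t\to X_*$ almost surely. Moreover, for every $b>0$,*
$$\limsup_{t\to\infty}\mathbf E\min\{t\|X_t-X_*\|^2,\,b\}\le V_* .$$

The experiments in [2] test aiming afterwards, by substituting a late iterate for $X_*$. Our algorithm uses a test of this kind to select its preconditioner.

*Proof.* Set $X_1=\dots=X_4=0$. Round $k\ge2$ consists of the times $2^k\le t<2^{k+1}$ and begins with three steps.

1. Obtain $C_k$ from Theorem 2.1 for the left family on $mn\times1$ matrices. Use $R=L=\sigma=k$, $\mu=\epsilon=1/k$ and $\delta=k^{-2}$.
2. For each $s\le k$, average $k^5$ fresh queries at $X_s$ to obtain $\hat M_{s,k}$. Average $GG^T$ over $k^2$ fresh queries at $C_k$ to obtain $\hat W_k$.
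3. Choose $P_k$ to minimize $\operatorname{Tr}(P\hat W_kP^T)$ subject to $\|P\|\le k$ and
$$\langle P\hat M_{s,k},X_s-C_k\rangle\ge\|X_s-C_k\|^2-k^{-1/2},\qquad s\le k. \tag{10}$$
If this is infeasible, set $P_k=0$.

During the round, let $X_{t+1}$ be the projection of $X_t-P_kG_t/(t+1)$ onto the ball $\mathcal B_k$ of center $C_k$ and radius $1/k$. The extra cost of round $k$ is polynomial in $k$.

For large $k$, the constants in step 1 are valid. By the Borel–Cantelli lemma, almost surely $X_*\in\mathcal B_k$ for all large $k$. Hence $X_t\to X_*$, and the second moments at all iterates have a finite random bound. Chebyshev's inequality and the conditional Borel–Cantelli lemma then give, almost surely,
$$\max_{s\le k}\|\hat M_{s,k}-M(X_s)\|\le1/k\ \text{ eventually},\qquad\hat W_k\to W(X_*).$$
It follows that any fixed $P\in\mathcal A$ eventually satisfies (10). Since $W(X_*)\succ0$, the sequence $P_k$ is bounded and
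$$\limsup_k\operatorname{Tr}(P_kW(X_*)P_k^T)\le V_* .$$

Write $\Delta_t=X_t-X_*$. Fixing $s$ and passing to a limit in (10) shows that every limit point $P'$ of $(P_k)$ satisfies $\langle P'M(X_s),\Delta_s\rangle\ge\|\Delta_s\|^2$ for *every* $s$. The distance $\rho_k$ from $P_k$ to the set of limit points tends to zero. By linear growth,
$$\langle P_kM(X_t),\Delta_t\rangle\ge(1-L\rho_k)\|\Delta_t\|^2\quad\text{for all }t .$$
This includes iterates that have not yet been tested.

Fix $\gamma\in(0,1/2)$. For $t$ in round $k$, let $\Omega_t$ be the event that $X_*\in\mathcal B_k$, $\|\Delta_t\|\le1$, and
$$\langle P_kM(X_t),\Delta_t\rangle\ge(1-\gamma)\|\Delta_t\|^2,\qquad\operatorname{Tr}(P_kW(X_t)P_k^T)\le V_*+\gamma .$$
This event is determined before $G_t$ is drawn, and almost surely it holds for all large $t$. Fix $t_0\ge4$ and put $a_t=\mathbf E[\|\Delta_t\|^2\,\mathbf 1_{\Omega_{t_0}\cap\dots\cap\Omega_t}]$. Since projection is nonexpansive,
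$$a_{t+1}\le\Big(1-\frac{2(1-\gamma)}{t+1}\Big)a_t+\frac{V_*+\gamma}{(t+1)^2}.$$
Chung's lemma [9] states that a nonnegative sequence with $a_{t+1}\le(1-\frac c{t+1})a_t+\frac v{(t+1)^2}$ and $c>1$ satisfies $\limsup ta_t\le v/(c-1)$. The limit superior in the theorem is therefore at most
$$\frac{V_*+\gamma}{1-2\gamma}+b\Pr\Big(\bigcup_{t\ge t_0}\Omega_t^c\Big).$$
Let $t_0\to\infty$ and then $\gamma\to0$. ∎

**Remark.** If $M(X)=H(X-X_*)$, then $V_*=\operatorname{Tr}\Sigma$, where $\Sigma=H^{-1}W(X_*)H^{-T}$ is the classical efficient covariance [10]. Indeed, for $P\in\mathcal A$ the symmetric part of $PH$ is at least $I$. Hence $\operatorname{Tr}(PH\Sigma H^TP^T)\ge2\operatorname{Tr}(PH\Sigma)-\operatorname{Tr}\Sigma\ge\operatorname{Tr}\Sigma$, with equality at $P=H^{-1}$. Theorem 5.1 itself requires no derivative at $X_*$.

## 6 Conclusion and discussion

Under an aiming condition, it is enough that a good preconditioner exists in the family. Its worst-case price is governed by the shape of the family, and can be far below the number of unknowns. The closest earlier work falls into four groups.

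- **Adaptive gains.** Venter [11] and Ruppert [12] estimate a derivative, while averaging [10] uses a stable linearization. These approaches require differentiability. The analysis in [2] allows discontinuous maps but assumes that the chosen update aims.
- **Swap regret.** The query rule for constant families adapts [3, 4]. Linear deviations for variational inequalities are studied in [13], and recent linear swap regret bounds appear in [14, 15]. Those general bounds grow with the ambient dimension, here $mn$.
- **Iterated least squares.** Querying the root of a fitted model is the rule of Anderson and Taylor, studied by Lai and Robbins [16]. The potential $\Phi_t$ and the use of weights come from self-tuning control [17]. In Theorem 3.1, aiming replaces the assumption that the linear model is correct.
- **Oracle lower bounds.** Dereziński, Epperly and Meyer [18] prove that noiseless linear systems require a linear number of matrix–vector products when the transpose is unavailable. Theorem 4.1 makes the price multiply the statistical cost at every accuracy, for every number of columns. Its proof borrows polynomial lower bounds from [8], hidden directions from [19], and Bernoulli masking from [20].

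The results have the following limitations.

- The upper and lower bounds differ by logarithmic factors, and the lower bounds do not cover constant $\kappa$.
- For two-sided preconditioners and lists, noise is measured before preconditioning. We have no analogue of Theorem 3.1 for them, and no sharp price for general elementwise preconditioners.
- The two-sided rule solves a convex program of polynomial size and a linear system at each step. The list rule solves a Brouwer problem, so its guarantee concerns samples only. Its candidates must be known functions of $X$, which excludes dependence on unknown moments.
- The convergence in Theorem 5.1 is not uniform over instances, and we give no rate for it.

## Appendix A. Proof of Lemma 4.2

Put $\theta=1/\log_2(24k)$, so that $s=\sin(\theta/2)$. Consider the slit annulus
$$\Omega=\{z\in\mathbf C:1\le|z|\le4,\ |\arg z|\le\pi-\theta\}.$$

**A polynomial bound.** Let $q$ have degree at most $k$, with $|q|\le1$ on $\Omega$. We claim that $|q(0)|\le2$.

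By Bernstein's growth inequality, a polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(2|w|+1)^k$ at $w\in\mathbf C$. Rescaling to $[1,4]\subset\Omega$ gives $\log|q(z)|\le3k$ for $|z|\le4$.

Parametrize the slit by $z=-2e^{x+iy}$, with $|x|\le\log2$ and $|y|\le\theta$. Since $\cos1>1/2$, the harmonic function
$$6k\,\frac{\cosh(x/\theta)\cos(y/\theta)}{\cosh((\log2)/\theta)}$$
dominates the subharmonic function $\log|q(z)|$ on the boundary of this rectangle, and therefore inside it. At $x=0$ it is at most $12k\,2^{-1/\theta}=1/2$. Thus $|q|\le2$ on the whole circle $|z|=2$, and the claim follows from the maximum principle.

Applying the claim to a multiple of $1-zp(z)$ gives
$$\max_{z\in\Omega}|1/z-p(z)|\ge1/8\qquad\text{whenever }\deg p<k .$$

**A finitely supported measure.** Minimize the convex, coercive function $p\mapsto\max_\Omega|1/z-p(z)|^2$ over the $k$-dimensional space of real polynomials of degree less than $k$. At a minimizer, zero lies in the convex hull of the gradients associated with the maximizing points. By Carathéodory's theorem, $k+1$ such points $z_0,\dots,z_k$ suffice, with probability weights $\nu_j$. The same polynomial then minimizes their weighted sum. Hence, for every real $p$ of degree less than $k$,
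$$\sum_{j=0}^k\nu_j\,|1/z_j-p(z_j)|^2\ge1/64 . \tag{11}$$

**The matrices.** Identify $\mathbf C^{k+1}$ with $\mathbf R^d$, and set
$$H=\operatorname{diag}(z_j),\qquad P=\operatorname{diag}\big(e^{-i\arg(z_j)/2}\big),\qquad b=(\sqrt{\nu_j})_j .$$
Then $P$ is orthogonal, $\|H\|_{\rm op}\le4$, $\|b\|=1$ and $\|H^{-1}b\|\le1$. The diagonal entries of $P$ and $PH$ have real parts at least $s$, which proves (1).

By (11), $H^{-1}b$ has distance at least $1/8$ from the real span of $b,Hb,\dots,H^{k-1}b$. The vectors $b,\dots,H^kb$ are linearly independent over $\mathbf R$. Otherwise that span would be invariant under $H$, hence under $H^{-1}$, and would contain $H^{-1}b$. Apply Gram–Schmidt to these vectors and complete the result to an orthonormal basis. In this basis, $e_1=b$ and statements (2) and (3) hold. ∎
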